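\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newcommand{\minihead}[1]{\vspace{0.3em}\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Counting Proof of the Generalization Bound for\\ Reinforcement Learning with Verifiable Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model trained by reinforcement learning with verifiable rewards (RLVR) can be certified from its training prompts when its weight update has a short description. Zhu, Alur and Kang prove this by bounding prompt noise and decoding noise separately under the Solomonoff prior, and then estimating Kolmogorov complexity. We give a proof that needs neither the separation nor the prior. The average rewards of the prompts are i.i.d., so Hoeffding's inequality is applied once, and the only other step is to count bit strings. The argument takes a few lines, holds for every lossless encoding, and gives a stronger theorem: with $n$ generations per prompt, it removes the factor $1+1/\sqrt n$ from the penalty. We also prove the two classical facts involved, so that no step rests on a citation.
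\end{abstract}

\section{Introduction}

Reinforcement learning with verifiable rewards (RLVR) trains a large language model (LLM) against an automatic checker. A high reward on the training prompts does not by itself imply a high reward on new ones. Zhu, Alur and Kang \cite[Theorem~1]{zhu} supply such a guarantee for compressible models. Suppose that there are $m$ prompts, $n$ generations per prompt, and rewards in an interval of length $\Delta$. They show that, with probability at least $1-\delta$, no hypothesis $h$ has an empirical reward that exceeds its population reward by more than
\begin{equation}\label{eq:source}
\Delta\Bigl(1+\frac1{\sqrt n}\Bigr)\sqrt{\frac{C(h)\log 2+2\log C(h)+\log(2/\delta)}{2m}},
\end{equation}
where $C(h)$ is the length of $h$ in bits under a fixed encoding.

Their proof, which is the only one we know in the literature, has two layers. The probabilistic layer splits the gap into an extrinsic error, due to the prompts, and an intrinsic error, due to decoding. Each error receives its own concentration inequality and its own union bound over hypotheses, the second conditionally on the prompts. A third union bound joins the two. The coding layer weights the hypotheses by the Solomonoff prior, and then replaces the uncomputable Kolmogorov complexity by $C(h)$ through a self-delimiting code.

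We remove both layers. The $mn$ rewards are dependent, because generations share prompts, but the $m$ per-prompt averages are i.i.d.\ and already have the right mean and range. There is therefore nothing to split. This frees the factor $2$ in $\log(2/\delta)$, which paid for the split. That factor is enough to pay for a direct sum over all bit strings, since $\sum_{c\ge1}c^{-2}<2$.

The tools are classical. Counting short descriptions is the Occam argument \cite{blumer,ssbd}, and treating a block of dependent observations as one sample is common practice \cite{wang,lotfi}. What we add is the observation that together they give the whole of \eqref{eq:source}, constants included.
\begin{enumerate}[leftmargin=*]
\item \textbf{A simpler proof}. We use one tail bound for i.i.d.\ variables and one union bound. The proof has no error decomposition, conditioning, prior, Kolmogorov complexity, prefix code or Kraft inequality.
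\item \textbf{A stronger statement}. The factor $1+1/\sqrt n$ disappears, the hypothesis space may be countably infinite, and generations for the same prompt may be dependent.
\end{enumerate}

\section{Preliminaries}

We recall the decoding model in which the theorem is stated (Section~\ref{sec:decoding}) and the one inequality that its proof needs (Section~\ref{sec:hoeffding}). Logarithms are natural.

\subsection{Rewards and Stochastic Decoding}\label{sec:decoding}

Prompts $x$ are drawn from a distribution $\mathcal P_0$. A hypothesis $h$ determines a policy $\pi_h$, which generates a response $y$ of at most $T$ tokens from a vocabulary of size $V$. A verifier returns $r(x,y)\in[a,a+\Delta]$, where $\Delta>0$. The \emph{population reward} is $\mathcal R(h)=\mathbb E_{x\sim\mathcal P_0}\mathbb E_{y\sim\pi_h(\cdot\mid x)}[r(x,y)]$.

As in \cite{zhu}, responses are generated from a $T\times V$ array $\xi\sim\mathcal P_\xi$ of independent standard Gumbel variables. At step $s$, given logits $\ell_s$ and temperature $\tau>0$, the decoder emits the token $v$ that maximizes $\ell_s^{(v)}/\tau+\xi_s^{(v)}$. Write $g(x,\xi;h)$ for the resulting response. By the Gumbel-max identity \cite{gumbel}, checked in Appendix~\ref{app:classical}, it has law $\pi_h(\cdot\mid x)$. Thus
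\begin{equation}\label{eq:mean}
\mathcal R(h)=\mathbb E_{x\sim\mathcal P_0}\,\mathbb E_{\xi\sim\mathcal P_\xi}\bigl[r(x,g(x,\xi;h))\bigr].
\end{equation}

\subsection{Hoeffding's Inequality}\label{sec:hoeffding}

\begin{lemma}[Hoeffding \cite{hoeffding}]\label{lem:hoeffding}
If $Z_1,\dots,Z_m$ are i.i.d.\ in $[a,a+\Delta]$ with mean $\mu$, then for every $t>0$,
\[
\mathbb P\Bigl[\frac1m\sum_{i=1}^m Z_i>\mu+t\Bigr]\le e^{-2mt^2/\Delta^2}.
\]
\end{lemma}

Appendix~\ref{app:classical} contains the standard short proof.

\section{Generalization Bounds for RLVR by Counting}

We first state the main theorem (Section~\ref{sec:main}). We then carry it over to the other settings of \cite{zhu}: multi-turn and out-of-distribution evaluation (Section~\ref{sec:ext}), and subsampling (Section~\ref{sec:sub}).

\subsection{The Compression Bound}\label{sec:main}

\minihead{Notation and setup.}
Let $\mathcal H$ be a finite or countable hypothesis space. An \emph{encoding} assigns distinct nonempty bit strings to distinct hypotheses, and $C(h)$ is the length of the string assigned to $h$. Both $\mathcal H$ and the encoding are fixed before sampling. The encoding need not be prefix-free.

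\minihead{Per-prompt averages.}
Draw $x_i\sim\mathcal P_0$ and $\xi_{i,j}\sim\mathcal P_\xi$ for $i\in[m]$ and $j\in[n]$, all independently. Define
\[
Z_i(h)=\frac1n\sum_{j=1}^n r\bigl(x_i,g(x_i,\xi_{i,j};h)\bigr),
\qquad
\hat R_{m,n}(h)=\frac1m\sum_{i=1}^m Z_i(h).
\]
Then $\hat R_{m,n}(h)$ is the average of all $mn$ rewards, which is the empirical reward of \cite{zhu}. The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}[Compression bound for RLVR]\label{thm:main}
For all $m,n\ge1$ and $\delta\in(0,1)$,
\[
\mathbb P\left[\forall h\in\mathcal H,\ \ \mathcal R(h)\ge\hat R_{m,n}(h)-\Delta\sqrt{\frac{C(h)\log2+2\log C(h)+\log(2/\delta)}{2m}}\right]\ge1-\delta .
\]
In particular, the same holds with the larger penalty \eqref{eq:source}, which is Theorem~1 of \cite{zhu}.
\end{theorem}

\begin{remark}[Reading the penalty]
Each term under the root pays for one factor in a union bound. The term $C(h)\log2$ pays for the number of strings of that length. The term $2\log C(h)$ makes the sum over lengths converge, and the $2$ in $\log(2/\delta)$ bounds that sum.
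\end{remark}

\begin{remark}[The coding step]
The proof in \cite{zhu} ends with the estimate $\log(1/P(h))\le C(h)\log2+2\log C(h)$ for the Solomonoff prior $P$, taken from \cite{lotfi}. For a general encoding this estimate needs a correction: with the three codewords $0$, $1$ and $00$, it would force a total prior mass of at least $\frac12+\frac12+\frac1{16}>1$. Counting avoids the estimate, and shows that the theorem itself needs no correction.
\end{remark}

\subsection{Extensions of Theorem~\ref{thm:main}}\label{sec:ext}

The proof uses only one property of the sampling scheme: for each fixed $h$, the variables $Z_1(h),\dots,Z_m(h)$ are i.i.d.\ in $[a,a+\Delta]$ with mean $\mathcal R(h)$.

\minihead{Dependent generations and multi-turn RLVR.}
This property holds whenever the prompts, each taken together with its $n$ rollouts, are i.i.d., and every rollout has the correct law given its prompt. Rollouts for the same prompt may be arbitrarily dependent. A rollout may also be a whole interaction with a deterministic or stochastic environment, provided that the environment is restarted independently for each prompt.

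\minihead{Out-of-distribution evaluation.}
Suppose that $h$ is chosen independently of an evaluation sample with $m'$ i.i.d.\ prompts from another distribution. Lemma~\ref{lem:hoeffding} applies to the $m'$ per-prompt averages. With probability at least $1-\delta$, the population reward under that distribution is at least the empirical reward minus $\Delta\sqrt{\log(1/\delta)/(2m')}$. This implies \cite[Theorem~2]{zhu}.

\subsection{Subsampling the Training Prompts}\label{sec:sub}

In practice only some of the training prompts are scored. The next statement improves \cite[Corollary~1]{zhu} and is proved in Appendix~\ref{app:sub}. As in the proof given there, indices are drawn with replacement.

\begin{corollary}\label{cor:sub}
In the setting of Theorem~\ref{thm:main}, let $h\in\mathcal H$ be a hypothesis that may depend on the data. Let $i_1,\dots,i_{m_0}$ be i.i.d.\ uniform on $[m]$, drawn independently of the prompts, the noise and $h$. With probability at least $1-\delta$,
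\[
\mathcal R(h)\ge\frac1{m_0}\sum_{k=1}^{m_0}Z_{i_k}(h)
-\Delta\sqrt{\frac{\log(3/\delta)}{2m_0}}
-\Delta\sqrt{\frac{C(h)\log2+2\log C(h)+\log(3/\delta)}{2m}} .
\]
\end{corollary}

\section{Tighter Certificates for Billion-Parameter LLMs}

Table~\ref{tab:numbers} evaluates the penalty of Corollary~\ref{cor:sub} at the sample sizes and description lengths reported in \cite{zhu}. It is arithmetic on their figures, and involves no new experiments.

\minihead{The same evaluation.}
With their choice of $m_0=4096$ and $n=64$, each of the four certified accuracies rises by between $0.4$ and $1.0$ percentage points.

\minihead{The same number of generations.}
Our penalty does not depend on $n$. For a fixed budget $m_0n$, it is therefore smallest at $n=1$. The last column gives that penalty. Turning it into a certificate would require a new measurement of the empirical reward.

\begin{table}[ht]
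\centering
\caption{Total penalty in percentage points, for $\Delta=1$, $\delta=0.05$ and $m_0n=262{,}144$.}
\label{tab:numbers}
\begin{tabular}{lrrccc}
\toprule
 & & & \cite[Cor.~1]{zhu} & \multicolumn{2}{c}{Corollary~\ref{cor:sub}}\\
Domain & $m$ & $C(h)$ & $n=64$ & $n=64$ & $n=1$\\
\midrule
Mathematics & 456,285 & 7,726 & 10.87 & 9.91 & 7.96\\
Programming & 504,885 & 3,426 & 7.71 & 7.11 & 5.15\\
General knowledge & 438,908 & 3,710 & 8.35 & 7.67 & 5.71\\
Text-to-SQL & 2,544,390 & 7,987 & 5.95 & 5.54 & 3.58\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

\minihead{What is left to remove.}
The only analytic ingredient of the proof is Lemma~\ref{lem:hoeffding}. No weaker tail bound can take its place, because Theorem~1 of \cite{zhu} implies Lemma~\ref{lem:hoeffding} with its exact constant (Appendix~\ref{app:converse}). Every proof of that theorem therefore also proves the i.i.d.\ case of Hoeffding's inequality. Ours adds to this a single sum over bit strings.

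\minihead{Limitations.}
As in \cite{zhu}, the prompts must be i.i.d., and the base model and encoding must be fixed independently of them. Our bound uses only the range of the reward. It does not benefit from the reduction in variance that a larger $n$ can bring.

\section{Related Work}

\minihead{Bounds with several rollouts per prompt.}
The theorem, its Gumbel-max formulation and its application to RLVR are due to Zhu, Alur and Kang \cite{zhu}. Tang, Chen and He \cite{tang} make the same split into prompt error and rollout error for learning from human feedback, and obtain the same factor $1+1/\sqrt n$.

\minihead{Blocks as samples.}
The closest precedents for our first step are the following. Wang et al.\ \cite{wang} treat all the noise of an episode as one i.i.d.\ sample, allow dependence inside an episode, and give a union bound for finite policy classes. Lotfi et al.\ \cite{lotfi} average the dependent token losses within a document and treat documents as the samples. Zhang and Zhang \cite{zhang} take i.i.d.\ groups of rollouts as the samples when they analyze a surrogate loss for off-policy RLVR.

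\minihead{Occam and compression bounds.}
Our second step goes back to Blumer et al.\ \cite{blumer}. Weighted union bounds are surveyed by Langford \cite{langford}, and inverse-square weights are standard in structural risk minimization \cite[Chapter~7]{ssbd}. The textbook description-length bound \cite[Chapter~7]{ssbd} assumes a prefix-free code and uses Kraft's inequality. The LLM certificates of Lotfi et al.\ \cite{lotfi}, and the recent ones of Lamb, Torr and Rudner \cite{lamb}, use the Solomonoff prior and a self-delimiting code. These results could also be applied to per-prompt averages, but they would bring back a coding layer. The subsampling argument behind Corollary~\ref{cor:sub} is from \cite{lotfi,zhu}.

\section{Conclusion}

The compression bound for RLVR is the classical Occam bound, with a prompt and its generations counted as one sample. Seen this way, it follows from one use of Hoeffding's inequality and a count of bit strings, and stochastic decoding adds nothing to the penalty.

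\appendix
\section{Proofs of the Generalization Bounds}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $h$ and put $c=C(h)$. The tuples $(x_i,\xi_{i,1},\dots,\xi_{i,n})$, $i\in[m]$, are i.i.d., and hence so are the averages $Z_i(h)$. They lie in $[a,a+\Delta]$ and, by \eqref{eq:mean}, have mean $\mathcal R(h)$. By Lemma~\ref{lem:hoeffding}, the claimed inequality fails for $h$ with probability at most
\[
\exp\bigl(-c\log2-2\log c-\log(2/\delta)\bigr)=\frac{\delta}{2c^2\,2^{c}} .
\]
At most $2^c$ hypotheses have an encoding of length $c$. The probability that the inequality fails for some $h$ is therefore at most
\[
\sum_{c\ge1}2^c\cdot\frac{\delta}{2c^2\,2^{c}}=\frac\delta2\sum_{c\ge1}\frac1{c^2}<\delta .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sub}}\label{app:sub}

\begin{proof}
Given the prompts, the noise and $h$, the variables $Z_{i_k}(h)$ are i.i.d.\ in $[a,a+\Delta]$ with mean $\hat R_{m,n}(h)$. By Lemma~\ref{lem:hoeffding}, their average exceeds $\hat R_{m,n}(h)+\Delta\sqrt{\log(3/\delta)/(2m_0)}$ with probability at most $\delta/3$. Apply Theorem~\ref{thm:main} with $2\delta/3$ in place of $\delta$, and add the two failure probabilities.
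\end{proof}

\section{Proofs of the Classical Facts}\label{app:classical}

Both facts are also used in \cite{zhu}, where they are quoted without proof. The arguments below are the standard ones; for the first, see \cite[Chapter~2]{blm}.

\begin{proof}[Proof of Lemma~\ref{lem:hoeffding}]
Let $\psi(\lambda)=\log\mathbb E\,e^{\lambda(Z_1-\mu)}$. Since $Z_1$ is bounded, we may differentiate under the expectation. This gives $\psi(0)=\psi'(0)=0$, and shows that $\psi''(\lambda)$ is the variance of $Z_1$ under the probability measure with density $e^{\lambda(Z_1-\mu)-\psi(\lambda)}$. That variance is at most $\Delta^2/4$, because $Z_1$ stays within $\Delta/2$ of $a+\Delta/2$. Hence $\psi(\lambda)\le\lambda^2\Delta^2/8$. With $\lambda=4t/\Delta^2$, Markov's inequality and independence give
\[
\mathbb P\Bigl[\sum_{i=1}^m(Z_i-\mu)>mt\Bigr]\le e^{m(\psi(\lambda)-\lambda t)}\le e^{-2mt^2/\Delta^2}.\qedhere
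\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:mean}]
Fix the prompt and the tokens before step $s$, and put $w_v=\exp(\ell_s^{(v)}/\tau)$. The variables $\exp(-\xi_s^{(v)})/w_v$ are independent exponentials with rates $w_v$, and the decoder emits the index of the smallest. This index is $v$ with probability $\int_0^\infty w_v\,e^{-z\sum_u w_u}\,dz=w_v/\sum_u w_u$, which is the softmax probability used by $\pi_h$. Multiplying over the steps shows that $g(x,\xi;h)$ has law $\pi_h(\cdot\mid x)$.
\end{proof}

\section{Recovering Hoeffding's Inequality from the Original Bound}\label{app:converse}

This section supports the discussion and is not used in the proofs above. Assume Theorem~1 of \cite{zhu}. Let $Z_1,Z_2,\dots$ be i.i.d.\ in $[a,a+\Delta]$ with mean $\mu$, and write $\bar Z_m$ for the average of the first $m$. Take a single hypothesis with $C(h)=1$, prompts $x_i=Z_i$, and the reward $r(x,y)=x$. For all $n\ge1$ and $\delta\in(0,1)$, the theorem gives
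\[
\mathbb P\Bigl[\bar Z_m-\mu>\Delta\bigl(1+n^{-1/2}\bigr)\sqrt{\log(4/\delta)/(2m)}\Bigr]\le\delta .
\]
These events increase with $n$, so letting $n\to\infty$ removes the factor $1+n^{-1/2}$. For $t>0$, it follows that $p_m:=\mathbb P[\bar Z_m>\mu+t]$ is at most $4e^{-2mt^2/\Delta^2}$; this is trivial when the right side is at least $1$.

If each of $k$ disjoint blocks of $m$ variables has average above $\mu+t$, then so does their union. Hence $p_m^k\le p_{km}\le4e^{-2kmt^2/\Delta^2}$. Taking $k$th roots and letting $k\to\infty$ gives Lemma~\ref{lem:hoeffding}.

\end{document}
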